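# Real-valued multiple-instance learning from shifted bags without queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In real-valued multiple-instance learning, a bag of points is labeled according to the distance from its nearest point to an unknown target. Dooly, Goldman and Kwek showed that this problem is as hard as learning DNF for arbitrary bags, but easy if the learner may query shifts of a bag. We show that efficient prediction requires no control over the shifts. Suppose that each bag consists of a common shift plus $r$ offsets, that the learner sees these $r+1$ vectors, and that they are independent with arbitrary unknown distributions. For bags and target in the unit ball, we learn any monotone Lipschitz function of the squared distance in polynomial time, even under bounded zero-mean noise of constant variance. If the offsets come from a known set of polynomial size, then exact distance labels and Boolean labels can be learned with no independence, norm bound or margin. In contrast, replacing the Euclidean norm by any other $\ell_q$ norm with $1\le q<\infty$, or giving it unknown weights, makes shifts of a single bag as hard to learn as DNF.

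*Keywords:* Learning theory; Multiple-instance learning; PAC learning; Dependent instances; Power diagrams

## 1. Introduction

In *multiple-instance* (MI) learning, a label is attached to a *bag* of points, and the learner is not told which point is responsible for it. The model was introduced for drug activity prediction [9]. There a bag lists the conformations of a molecule, and the binding strength is determined by the conformation closest to an ideal shape.

The classical polynomial-time algorithms assume that the points of a bag are independent draws from one distribution [2,5,16]. Conformations of one molecule are not like this, since they all inherit the features of that molecule. Arbitrary dependence, however, makes learning as hard as learning DNF [2,10].

Dooly, Goldman and Kwek [10] got around this hardness with a membership query that moves every point of a bag by the same vector. Their algorithm moves the bag so far that the identity of its nearest point is forced. They noted that a chemist has only limited control over the bags that can be made. They asked for more realistic queries, and for distributional assumptions under which random examples suffice.

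We show that their shifts can be left to an arbitrary distribution, and that the shape of the bag can vary as well. Our main result (Theorem 10) concerns bags
$$\{v+p_1,\dots,v+p_r\},$$
where $v,p_1,\dots,p_r$ are independent and visible to the learner, and each has its own arbitrary distribution. The bags and the target lie in the unit ball of $\mathbb R^n$. The label lies in $[0,1]$ and is an unknown non-increasing $L$-Lipschitz function of the squared distance, plus zero-mean noise of constant variance. We predict the noise-free label with mean squared error $\varepsilon$ in time polynomial in $n,r,L$ and $1/\varepsilon$. The number of examples does not depend on $n$. Taking $v=0$ gives bags of independent points. Taking constant offsets gives the shifted bags of [10], in which one point determines all the others.

We prove more when the offsets come from a known set of polynomial size. Exact distances and Boolean labels are then learnable under every distribution (Theorem 7). For a single bag with exact labels, any $r(n+1)$ shifts in general position leave at most $r$ possible targets, and we list them in polynomial time (Theorem 5).

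Two negative results mark the limits. Without general position, deciding whether some target is consistent with labeled shifts of a single bag is NP-hard (Theorem 1). Our learners avoid this problem by outputting decision lists. Also, among distances that are sums of identical continuous coordinate terms, we identify those for which shifts of a single bag are learnable from exact labels, assuming that DNF is not learnable. The only $\ell_q$ norm with $1\le q<\infty$ that qualifies is the Euclidean norm (Theorems 2 and 7).

## 2. The shifted multiple-instance model

Let $t\in\mathbb R^n$ be the target. For a point $z$ and a bag $B$, write
$$d(z)=\|z-t\|^2,\qquad d(B)=\min_{z\in B}d(z).$$
The *exact label* of $B$ is $d(B)$. Its *Boolean label* is 1 if $d(B)\le\theta$ and 0 otherwise, for an unknown $\theta$. The learner receives independent labeled examples and must predict the label of a new example from the same distribution. It may output any hypothesis that can be evaluated in polynomial time. Arithmetic operations have unit cost, and $0<\varepsilon,\delta<1$ throughout. We consider two settings.

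**Finitely many offsets.** The learner knows a set $P\subset\mathbb R^n$ of $R$ offsets. An example is a pair $(v,S)$ with $v\in\mathbb R^n$ and $\emptyset\ne S\subseteq P$, and its bag is $v+S$. The joint distribution of $(v,S)$ is arbitrary. If always $S=P$, the examples are *shifts of a single bag*.

**Independent offsets.** An example is a tuple $(v,p_1,\dots,p_r)$ of mutually independent vectors with unknown distributions. Its bag is $B=\{v+p_1,\dots,v+p_r\}$, and its *shape* is $(p_1,\dots,p_r)$. We assume that $\|t\|\le1$ and that $\|v+p_j\|\le1$ almost surely. The label $y\in[0,1]$ satisfies
$$\mathbb E[y\mid v,p_1,\dots,p_r]=f:=V(d(B)),\qquad \operatorname{Var}(y\mid v,p_1,\dots,p_r)\le\sigma^2. \tag{1}$$
Here $V:[0,4]\to[0,1]$ is non-increasing and $L$-Lipschitz, with $L\ge1$. The learner knows $L$ but not $V$ or $\sigma$.

One may think of $v$ as a reference conformation of the molecule, of the offsets as fluctuations around it, and of $V$ as the unknown relation between distance and binding strength. Boolean labels satisfy (1) with $L=1/\gamma$ and $\sigma=0$ if no bag has $\theta<d(B)<\theta+\gamma$. Some restriction on the offsets is needed, since $v=0$ with arbitrarily dependent offsets is the DNF-hard problem of [10].

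## 3. Prior work

Long and Tan [16] and Auer, Long and Srinivasan [2] learned axis-aligned boxes from bags of independent, identically distributed points. Blum and Kalai [5] extended this to every class that is learnable with one-sided random noise. These results use the fact that the other points of a bag act as noise whose rate is the same for every point. A common shift destroys this property. We allow far more general bags, but we treat only targets defined by distance.

For real-valued labels, Goldman and Scott [13] gave on-line algorithms in constant dimension. Dooly et al. [10] proved that consistency is NP-hard and that prediction is DNF-hard, and they recovered the target from chosen shifts. Our negative results show that hardness can persist when all bags are shifts of one bag.

Several later papers allow dependent points. Sabato and Tishby [19] bounded the sample complexity for arbitrary bags. They also reduced MI learning to single-instance learning with arbitrary one-sided errors, for which an oracle is assumed. Babenko et al. [4] gave generalization bounds for bags that are manifolds. Goel and Klivans [12] handled arbitrary dependence for smooth combining functions. For halfspaces, their kernel method is polynomial when the margin is constant.

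Our problems also have interpretations outside MI learning. For a single bag, the Boolean problem is a case of learning an intersection of $r$ halfspaces. The general distribution-free algorithms of Alman, Patel and Servedio [1] and of Patel and Vempala [17] have time bounds at least exponential in $\sqrt n$. The exact problem is a case of max-affine regression, where guarantees such as those of Ghosh et al. [11] need assumptions on the covariate distribution. We know of no earlier algorithm for either setting of Section 2 that is polynomial in all of the parameters.

We use several existing ideas. Balancing the cells of a power diagram by minimum-cost assignment is due to Aurenhammer, Hoffmann and Aronov [3]; see also the tropical medians of Comăneci and Joswig [7]. Learning one region at a time goes back to Rivest [18] and is used with noise in [8]. Updating a linear hypothesis from its errors within its own level sets is the idea behind the Isotron [14,15] and the algorithm of Chen et al. [6]. Our contribution is two reductions built from these tools. The first goes from finitely many offsets to single-instance learning, and the second from independent offsets to finitely many.

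## 4. Results for the shifted multiple-instance model

### 4.1. Negative results

We first show that fitting a target point is hard even for one bag. The reduction embeds the one in [10, Theorem 1], using the shift to switch points off.

**Theorem 1.** *Given a bag and a list of its shifts with exact labels, it is NP-hard to decide whether some target is consistent with all the labels.*

**Proof.** Take a 3-CNF formula on $N$ variables. Let $Z=\{0,\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$, and identify literals with the vectors $\pm e_i$ and clauses with subsets of $Z$. Write $\mathbf 1_X\in\mathbb R^Z$ for the indicator of $X\subseteq Z$, and $\mathbf 1_a$ for that of $\{a\}$. The bag is $\{(a,\mathbf 1_a):a\in Z\}\subset\mathbb R^N\times\mathbb R^Z$. Put $\lambda=20N$ and $v_X=(0,\lambda\mathbf 1_{Z\setminus X})$. The examples are:

1. the shift $0$, with label $N$;
2. for each $\xi\in\{0\}\cup\{\mathbf 1_a:a\in Z\}$, the shift $v_{\{0\}}+(0,\xi)$, with label $N+\|c+\xi\|^2$, where $c=\mathbf 1_0+\lambda\mathbf 1_{Z\setminus\{0\}}$;
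3. for each clause $X$, the shift $v_X$, with label $N+\lambda^2|Z\setminus X|$.

Let $(t,s)$ be a target consistent with the first example, so that its norm is at most $\sqrt N+\sqrt2$. Under the shift $v_X+(0,\xi)$, the squared distance from point $a$ to the target is a term independent of $a$ plus
$$\bigl(\|a\|^2-2\langle a,t\rangle+2\xi_a-2s_a\bigr)+2\lambda\,[a\notin X].$$
The expression in parentheses has absolute value at most $3+4(\sqrt N+\sqrt2)<\lambda$. Hence every nearest point has $a\in X$.

The second group of examples therefore says that $\|t\|^2+\|c+\xi-s\|^2=N+\|c+\xi\|^2$ for each $\xi$. Subtracting the equation for $\xi=0$ shows that this is equivalent to $s=0$ and $\|t\|^2=N$. The third group then says that $\max_{a\in X}\langle a,t\rangle=1$ for each clause $X$. So the signs of a consistent $t$ satisfy the formula. Conversely, if $t\in\{\pm1\}^N$ satisfies the formula, then $(t,0)$ is consistent with all three groups. □

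Next we consider other distances. Let the distance from $z$ to $t\in\Theta^n$ be $\sum_i\rho(z_i,t_i)$, where $\Theta$ is any parameter set and $\rho$ is continuous in its first argument. Say that $\rho$ has *affine differences* if $\rho(\cdot,\tau)-\rho(\cdot,\tau')$ is affine for all $\tau,\tau'\in\Theta$.

This property holds for $(x-\tau)^2$. It fails for $|x-\tau|^q$ with $q\ne2$, because an affine $|x|^q-|x-1|^q$ would have to equal $2x-1$. It also fails for $\omega(x-\tau)^2$ when the weight $\omega$ is part of the target.

**Theorem 2.** *Suppose that $\rho$ does not have affine differences. There is a constant $c_\rho>0$ such that predicting exact labels to within $c_\rho$, from shifts of a single known bag under an arbitrary distribution, is as hard as PAC learning DNF.*

**Proof.** Choose $\tau_1,\tau_{-1}$ such that $\psi=\rho(\cdot,\tau_1)-\rho(\cdot,\tau_{-1})$ is not affine. By continuity there are $c,s$ with $\psi(c+2s)-2\psi(c)+\psi(c-2s)\ne0$. Exchanging the two parameters if necessary, we may assume that this number is positive. For signs $\alpha,\beta,\gamma\in\{\pm1\}$, put
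$$H(\alpha,\beta,\gamma)=\rho(c+\alpha s+\beta s,\ \tau_\gamma).$$
This is the contribution of a coordinate in which the offset is $c+\alpha s$, the shift is $\beta s$ and the target is $\tau_\gamma$. The coefficient of $\alpha\beta\gamma$ in the multilinear expansion of $H$ is positive. All other nonconstant monomials cancel in the sum
$$H(\alpha,\beta,\gamma)+H(-\alpha,-\beta,\gamma)+H(-\alpha,\beta,-\gamma)+H(\alpha,-\beta,-\gamma),$$
which thus equals $a_0+a_1\alpha\beta\gamma$ with $a_1>0$.

Now add up the eight versions of this sum obtained by replacing a subset of $\alpha,\beta,\gamma$ by 1. This gives a *block* of 32 coordinates that contributes $8a_0+a_1(1+\alpha)(1+\beta)(1+\gamma)$. The contribution is $8a_0+8a_1$ if all three signs are 1, and $8a_0$ otherwise.

For a DNF formula with $k$ terms, use offsets $p_0,\dots,p_k$ and one block for each pair of a term $j$ and a literal. In this block:

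- $\alpha=1$ exactly for the offset $p_j$;
- $\beta=1$ exactly when the assignment falsifies the literal;
- $\gamma=1$ exactly when the literal occurs in term $j$.

Add one more block, in which $\beta=\gamma=1$, and $\alpha=1$ exactly for $p_0$. The bag depends only on $k$ and the number of variables, the shift only on the assignment, and the target only on the formula.

Let $C$ be $8a_0$ times the number of blocks. Point 0 is at distance $C+8a_1$. Point $j\ge1$ is at distance $C$ plus $8a_1$ times the number of false literals in term $j$. So the label is $C$ if the formula is satisfied and $C+8a_1$ otherwise. Labeled assignments can thus be converted to labeled shifts, and a prediction within $c_\rho=3a_1$ gives the value of the formula. □

### 4.2. Positive results for finitely many offsets

A natural approach is to guess the target, pick the nearest point of each bag, refit the target, and repeat. Theorem 1 is an obstacle to any such search. Instead we divide the examples into cells *without looking at their labels*, and name one offset for each cell. Whatever the target is, in at least one cell the named offset will always be the right one.

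Given a nonempty $J\subseteq P$ and *prices* $\pi\in\mathbb R^J$, define for each $q\in J$ the cell
$$C_q=\bigl\{(v,S):\ q\in S\subseteq J\ \text{ and }\ \|v+q\|^2+\pi_q\le\|v+p\|^2+\pi_p\ \text{ for all }p\in S\bigr\}.$$
Cells may overlap. For a set $F$ of examples, call the pair $(F,q)$ *pure* if $q\in S$ and $d(v+S)=d(v+q)$ for every $(v,S)\in F$.

**Lemma 3.** *For every $J$, $\pi$ and target $t$, there is a $q\in J$ such that $(C_q,q)$ is pure.*

**Proof.** For $p\in J$ we have
$$d(v+p)=\bigl(\|v+p\|^2+\pi_p\bigr)+\bigl(-2\langle p,t\rangle-\pi_p\bigr)+\bigl(\|t\|^2-2\langle v,t\rangle\bigr). \tag{2}$$
The second term does not depend on the example. Let $q$ minimize it over $J$. On $C_q$, the offset $q$ also minimizes the first term over $S$. The third term does not depend on $p$. □

We do not know which cell is pure, so we make all of them large.

**Lemma 4.** *Given $kR$ examples, we can find in polynomial time a nonempty $J\subseteq P$ and prices $\pi$ such that every cell $C_q$, $q\in J$, contains at least $k$ of the examples.*

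**Proof.** Start with $J=P$ and all the examples. We maintain that at least $k|J|$ examples remain, and that each of them has $S\subseteq J$.

Look for a matching that gives each $q\in J$ exactly $k$ examples with $q\in S$ and uses no example twice. If there is none, Hall's theorem gives a nonempty $J'\subseteq J$ such that fewer than $k|J'|$ remaining examples have $S\cap J'\ne\emptyset$. Such a set can be read off a maximum matching. We have $J'\ne J$, since every remaining $S$ meets $J$. Delete $J'$ and these examples. This preserves the invariant, so we obtain a matching after fewer than $R$ deletions.

Keep only the matched examples. Among their assignments that give $k$ examples to each $q\in J$, find one of minimum cost, where assigning $(v,S)$ to $q\in S$ costs $\|v+q\|^2$. This is a feasible transportation problem. An optimal dual solution consists of numbers $\pi_q$ and $\mu_{(v,S)}$ with
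$$\mu_{(v,S)}\le\|v+p\|^2+\pi_p\qquad(p\in S),$$
and equality holds for the offset to which the example is assigned. Thus the $k$ examples assigned to $q$ lie in $C_q$. □

These two lemmas already replace chosen shifts by almost arbitrary ones.

**Theorem 5.** *Suppose we are given a bag of $r$ points in $\mathbb R^n$ and exact labels for $r(n+1)$ shifts, no $n+1$ of which lie on a hyperplane. Then at most $r$ targets are consistent with the labels, and they can all be listed in polynomial time.*

**Proof.** Apply Lemma 4 with $k=n+1$. For each $q\in J$, take $n+1$ labeled examples in $C_q$, put $z=v+q$, and solve the equations
$$2\langle z,s\rangle-s_0=\|z\|^2-y$$
for $(s,s_0)$. The points $z$ are affinely independent, so the solution is unique. If $t$ is any consistent target, then by Lemma 3 the pair $(t,\|t\|^2)$ solves one of these systems. It remains to test the at most $r$ solutions against the labels. □

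The bound $r$ cannot be improved. If the bag is $\{5je_1:1\le j\le r\}$ and the shifts lie in the unit ball, then each of the $r$ targets $5je_1$ gives the shift $v$ the label $\|v\|^2$.

Under an arbitrary distribution, a pure cell need not determine the target. It does let us predict well on that cell. Any cell on which we predict equally well is just as useful, whether or not it is pure. The procedure Cover (Fig. 1) removes such a cell and continues. It uses a loss function with values in $[0,1]$ and a single-instance learner $A$ that takes $m$ examples.

> **Procedure Cover**$(A,\varepsilon,\delta)$
>
> Let $U$ be the set of all examples, and start with an empty list. Repeat the following, with fresh examples in every step.
>
> 1. Estimate $\Pr[U]$ to within $\varepsilon/8$. If the estimate is at most $3\varepsilon/8$, return the list.
> 2. Draw $kR$ examples conditioned on $U$, and compute $J$ and $\pi$ by Lemma 4.
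> 3. For each $q\in J$, run $A$ several times on pairs $(v+q,y)$ conditioned on $U\cap C_q$. Estimate the conditional loss of each resulting hypothesis $g$ to within $\varepsilon/4$.
> 4. For the pair $(q,g)$ with the smallest estimate, append the rule "on $C_q$ predict $g(v+q)$". Replace $U$ by $U\setminus C_q$.

*Fig. 1. The procedure Cover. The list predicts with its first applicable rule, and predicts 0 if there is none. The value of $k$ and the number of runs are set in the proof of Lemma 6.*

**Lemma 6.** *Let $(v,S,y)$ have any distribution, and let $\alpha\ge0$. Suppose that for every pure pair $(F,q)$ with $\Pr[F]\ge\varepsilon/(8R)$, the learner $A$, run on $(v+q,y)$ conditioned on $F$, achieves conditional expected loss at most $\alpha$ with probability at least $1/2$. Then with probability at least $1-\delta$, Cover returns a list with expected loss at most $\alpha+\varepsilon$. It uses $\operatorname{poly}(R,m,1/\varepsilon,\log(1/\delta))$ examples. Its running time is polynomial in this number, in $n$, and in the time allowed for $A$ and its hypotheses.*

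**Proof.** For fixed $q$ and $J$, a cell is specified by fewer than $R$ thresholds $\pi_q-\pi_p$, each applied to a fixed function of the example. Hence cells induce at most $R\,2^R(N+1)^R$ subsets of any $N$ examples. By the Vapnik–Chervonenkis inequality, $k=\operatorname{poly}(R,\log(1/\delta'))$ ensures that, with probability $1-\delta'$, the empirical frequency of every cell in Step 2 is within $1/(2R)$ of its probability given $U$. Lemma 4 then gives
$$\Pr[C_q\mid U]\ge\frac1{2R}\qquad\text{for all }q\in J. \tag{3}$$

Assume for now that (3) holds and that all estimates are accurate. If Step 1 does not stop, then $\Pr[U]>\varepsilon/4$, so every $U\cap C_q$ has probability at least $\varepsilon/(8R)$. All conditional samples can therefore be drawn efficiently by rejection. Each round multiplies $\Pr[U]$ by at most $1-1/(2R)$, so at most $\lceil2R\ln(4/\varepsilon)\rceil$ rules are appended.

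By Lemma 3, some pair $(U\cap C_q,q)$ is pure. With probability $1-\delta'$, one of $\lceil\log_2(1/\delta')\rceil$ runs of $A$ on this pair has loss at most $\alpha$. The rule chosen in Step 4 then has conditional loss at most $\alpha+\varepsilon/2$ on the examples it removes. At termination $\Pr[U]\le\varepsilon/2$, so the total loss is at most $\alpha+\varepsilon$.

Finally, take $\delta'=\delta/\operatorname{poly}(R,1/\varepsilon)$, and make each sampling or estimation step fail with probability at most $\delta'$. A union bound over the rounds gives the claim. We cut off the number of rounds, the rejection sampling and each run of $A$ at their stated bounds, so the running time is always polynomial. □

**Theorem 7.** *Let the offsets come from a known set of size $R$, and let $(v,S)$ have an arbitrary distribution. Each of the following can be achieved with probability at least $1-\delta$.*

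*(a) From exact labels, find $h$ with $\Pr[h\ne d(v+S)]\le\varepsilon$, in time $\operatorname{poly}(n,R,1/\varepsilon,\log(1/\delta))$.*

*(b) From Boolean labels, each flipped with an example-dependent probability at most a known $\eta<1/2$, find $h$ with $\Pr[h\ne y]\le\eta+\varepsilon$. Here the data are rational, and the time is also polynomial in their bit length.*

**Proof.** We apply Lemma 6 with the 0–1 loss and accuracy $\varepsilon/2$. Write $z=v+q$.

(a) Let $A$ fit an affine function to $y-\|z\|^2$ by Gaussian elimination. On a pure pair such a function exists, and it gives the correct label throughout the affine hull of the sample. Among any $m+1$ points, at most $n+1$ lie outside the affine hull of the others. By symmetry, the expected error is thus at most $(n+1)/(m+1)$. For $m=\lceil4(n+1)/\varepsilon\rceil$, the error is at most $\varepsilon/2$ with probability at least $1/2$.

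(b) On a pure pair, $y$ is the value of a halfspace at $(z,\|z\|^2)$, flipped with probability at most $\eta$. Diakonikolas, Gouleakis and Tzamos [8] learn such labels to error $\eta+\varepsilon/2$ under any distribution, in time polynomial in the dimension, the bit length and $1/\varepsilon$. Let $A$ be their algorithm. □

Part (a) uses only that $d(z)$ is a known function $\varphi(z)$ plus an unknown affine function. Indeed, with $\varphi$ in place of $\|\cdot\|^2$, the distance still splits into three terms as in (2), and the rest of the proof is unchanged. If $\rho$ has affine differences, we may take $\varphi(z)=\sum_i\rho(z_i,\tau_0)$ for any fixed $\tau_0$. Together with Theorem 2, this gives a dichotomy for continuous, efficiently computable $\rho$. Shifts of a single bag are learnable from exact labels in polynomial time if $\rho$ has affine differences, and are DNF-hard otherwise.

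### 4.3. Our main positive result

We now turn to independent offsets. One could round the offsets to a net and apply Cover, but the net would have exponential size. We will instead learn which offsets are interchangeable. Each offset is replaced by a stored one to which a current hypothesis gives nearly the same score. If these replacements rarely change the label by much, a small stored set is enough. Otherwise they reveal a direction in which to improve the hypothesis.

Let $\Phi(z)=(z,\|z\|^2)/\sqrt2$, which maps the unit ball into the unit ball of $\mathbb R^{n+1}$. For $w_0=\sqrt2\,(2t,-1)$ we have $d(z)=\|t\|^2-\langle w_0,\Phi(z)\rangle$ and $0<\|w_0\|<4$. Put $w=w_0/\|w_0\|$ and $\Lambda=4L$. Extending $V$ by constants outside $[0,4]$, we obtain a non-decreasing $\Lambda$-Lipschitz function $G:\mathbb R\to[0,1]$ with $V(d(z))=G(\langle w,\Phi(z)\rangle)$. Hence
$$f=G\bigl(\max_j\langle w,x_j\rangle\bigr),\qquad x_j=\Phi(v+p_j). \tag{4}$$

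Fix a width $0<\kappa\le1$ and a vector $u$ with $\|u\|\le1$. The *band* of a point $z$ is $\lfloor\langle u,\Phi(z)\rangle/\kappa\rfloor$. At most $4/\kappa$ bands meet the unit ball.

Take a labeled example and, independently, an infinite sequence of independent shapes. The *substitute* $p'_j$ is the first $j$th offset in this sequence for which $v+p'_j$ has the same band as $v+p_j$. Since the shift is independent of the offsets, every point examined lies in the unit ball almost surely.

Given $v$, let $\mu_i$ be the probability that $v+p_j$ has band $i$. Since $\mu(1-\mu)^K\le1/K$ on $[0,1]$,
$$\Pr[\,p'_j\text{ is not found among the first }K\text{ shapes}\,]=\mathbb E\sum_i\mu_i(1-\mu_i)^K\le\frac4{\kappa K}. \tag{5}$$
In particular, the substitutes exist almost surely. Let $x'_j=\Phi(v+p'_j)$, and let $f'$ be the value of (4) when every offset is replaced by its substitute. Define
$$\Delta(u)=\mathbb E(f-f')^2,\qquad \Gamma(u)=\mathbb E\Bigl[y\sum_j(x_j-x'_j)\Bigr].$$
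The learner has no label for the substituted bag, but it needs none to estimate $\Gamma(u)$.

**Lemma 8.** *For every $u$ with $\|u\|\le1$,*
$$\Delta(u)\le4\Lambda\,\langle w-u,\Gamma(u)\rangle+r\Lambda^2\kappa^2.$$

**Proof.** Let $\mathcal G$ record $v$ and the bands of $v+p_1,\dots,v+p_r$. Given $v$, the pairs $(p_j,p'_j)$ are independent, and the $j$th band depends only on the $j$th pair. Given also this band, $p_j$ and $p'_j$ are independent draws from the same conditional distribution. So given $\mathcal G$, all $2r$ vectors are independent, and $p'_j$ is distributed as $p_j$.

Let $f_j$ be the value of (4) when only $p_j$ is replaced, and put $\Psi=\sum_j\mathbb E(f-f_j)^2$. The Efron–Stein inequality [20] says that the variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling one variable. Applying it given $\mathcal G$, we get
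$$\Delta(u)=2\,\mathbb E\operatorname{Var}(f\mid\mathcal G)\le\Psi. \tag{6}$$

By (1), we may replace $y$ by $f$ in $\Gamma(u)$. Exchanging $p_j$ with $p'_j$ preserves the joint distribution and exchanges $f$ with $f_j$. Therefore
$$\Gamma(u)=\frac12\sum_j\mathbb E\bigl[(f-f_j)(x_j-x'_j)\bigr]. \tag{7}$$
By (4), $f$ is a non-decreasing $\Lambda$-Lipschitz function of $\langle w,x_j\rangle$ when the other points are fixed. Thus
$$(f-f_j)\langle w,x_j-x'_j\rangle\ge\frac{(f-f_j)^2}{\Lambda}.$$
Since $v+p_j$ and $v+p'_j$ have the same band,
$$(f-f_j)\langle u,x_j-x'_j\rangle\le\kappa|f-f_j|\le\frac{(f-f_j)^2}{2\Lambda}+\frac{\Lambda\kappa^2}2.$$
Substituting both bounds in (7) gives $\langle w-u,\Gamma(u)\rangle\ge\Psi/(4\Lambda)-r\Lambda\kappa^2/4$. The lemma now follows from (6). □

As long as $\Delta(u)$ is large, a small step along $\Gamma(u)$ therefore brings $u$ closer to $w$. The procedure in Fig. 2 takes such steps. Its analysis is the standard one for projected on-line gradient steps [21].

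> **Procedure Find_Direction**$(\kappa)$
>
> Let $T=\lceil64/\kappa^4\rceil$, $\lambda=1/(2r\sqrt T)$ and $u_1=0$. For $i=1,\dots,T$:
>
> 1. Draw a labeled example and the shapes of $T$ further examples.
> 2. Find substitutes among these shapes, using the bands of $u_i$.
> 3. Let $\widehat\Gamma_i=y\sum_j(x_j-x'_j)$, omitting each $j$ for which no substitute was found.
> 4. Let $u_{i+1}$ be the projection of $u_i+\lambda\widehat\Gamma_i$ onto the unit ball.
>
> Return one of $u_1,\dots,u_T$, chosen uniformly at random.

*Fig. 2. The procedure Find_Direction. Its output need not be close to $w$.*

**Lemma 9.** *The output $u$ of Find_Direction satisfies $\mathbb E\,\Delta(u)\le2r\Lambda^2\kappa^2$.*

**Proof.** We have $\|\widehat\Gamma_i\|\le2r$, and projection does not increase the distance to $w$. Hence
$$\|u_{i+1}-w\|^2\le\|u_i-w\|^2-2\lambda\langle w-u_i,\widehat\Gamma_i\rangle+4\lambda^2r^2.$$
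Summing over $i$ gives
$$\frac1T\sum_i\langle w-u_i,\widehat\Gamma_i\rangle\le\frac{2r}{\sqrt T}\le\frac{r\kappa^2}4.$$
By (5), each $j$ is omitted with probability at most $\kappa^3/16$. So $\mathbb E[\widehat\Gamma_i\mid u_i]$ is within distance $r\kappa^3/8$ of $\Gamma(u_i)$. Since $\|w-u_i\|\le2$, it follows that $\mathbb E\langle w-u,\Gamma(u)\rangle\le r\kappa^2/2$. Lemma 8 and $\Lambda\ge4$ complete the proof. □

The exponent of $\kappa$ in Lemma 9 is essential. We will store a number of offsets proportional to $1/\kappa$, so the cells used by Cover may have probability proportional to $\kappa$. Even if all of the substitution error falls in one such cell, its conditional size is proportional to $\kappa$, which we can make as small as we need.

For the single-instance learner we use the following result of Kakade, Kalai, Kanade and Shamir [14, Theorem 2, with hold-out selection]. Let $(x,y)$ have any distribution on the unit ball times $[0,1]$ with $\mathbb E[y\mid x]=G(\langle w,x\rangle)$, where $\|w\|\le1$ and $G:\mathbb R\to[0,1]$ is unknown, non-decreasing and $\Lambda$-Lipschitz. Their algorithm L-Isotron runs in polynomial time and uses $m=\operatorname{poly}(\Lambda,1/\varepsilon)$ examples, independently of the dimension. With probability at least $3/4$ it returns a $[0,1]$-valued $g$ with
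$$\mathbb E\bigl(g(x)-G(\langle w,x\rangle)\bigr)^2\le\varepsilon/8. \tag{8}$$
Let $A$ be the learner that replaces each pair $(z,y)$ by $\Phi(z)$ and a random bit with mean $y$, and then runs L-Isotron. The full algorithm is shown in Fig. 3.

> **Algorithm Learn_Bags**$(\varepsilon)$
>
> 1. Let $\zeta=\varepsilon/(4m)$, $\ \kappa=\zeta^2\varepsilon^2/(2\cdot10^5\,r^3\Lambda^2)$ and $K=\lceil128r/(\kappa\varepsilon)\rceil$.
> 2. Let $u=$ Find_Direction$(\kappa)$.
> 3. Store $K$ fresh shapes, and let $P$ be the set of all their offsets.
> 4. Call an example *matched* if all $r$ of its substitutes are found among the stored shapes. Represent it by $(v,S)$ with $S=\{p'_1,\dots,p'_r\}$.
> 5. Run Cover$(A,\varepsilon/4,1/4)$ with the squared loss on the matched examples, keeping their original labels.
> 6. On a matched example, predict with the resulting list. Otherwise predict 0.

*Fig. 3. The algorithm Learn_Bags. The sample size $m$ of $A$ does not depend on $\kappa$.*

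**Theorem 10.** *Consider the independent-offset setting of Section 2: the visible vectors $v,p_1,\dots,p_r$ are independent with arbitrary distributions, the bags and the target lie in the unit ball, and the labels satisfy (1). There is an algorithm that, with probability at least $1-\delta$, returns a hypothesis $h$ with*
$$\mathbb E(h-y)^2\le\sigma^2+\varepsilon.$$
*It uses $\operatorname{poly}(r,L,1/\varepsilon,\log(1/\delta))$ examples and time polynomial in this number and $n$. In particular, if the labels are noise-free or have constant conditional variance, then*
$$\mathbb E\bigl(h-V(d(B))\bigr)^2\le\varepsilon.$$

**Proof.** We show that Learn_Bags achieves the first bound with probability at least $1/2$. Running it $O(\log(2/\delta))$ times with accuracy $\varepsilon/2$, and selecting the best hypothesis on fresh examples, then gives confidence $1-\delta$.

Regard the stored shapes as the start of the infinite sequence that defines the substitutes. By (5), the probability that a new example is unmatched has expectation at most $4r/(\kappa K)\le\varepsilon/32$. Apply Markov's inequality to this bound and to Lemma 9. With probability at least $3/4$ over $u$ and the stored shapes, we have both
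$$\Pr[\text{unmatched}]\le\varepsilon/4\qquad\text{and}\qquad\mathbb E\bigl[(f-f')^2\,\mathbf 1_{\text{matched}}\bigr]\le16r\Lambda^2\kappa^2. \tag{9}$$
Fix such a choice. The number of stored offsets is $R\le rK\le129r^2/(\kappa\varepsilon)$.

We now verify the assumption of Lemma 6, at accuracy $\varepsilon/4$, for the distribution of matched examples. Let $(F,q)$ be a pure pair of probability at least $\varepsilon/(32R)$ under this distribution. As an event about the original example, $F$ has probability at least $\varepsilon/(64R)$. By (9),
$$\mathbb E\bigl[(f-f')^2\mid F\bigr]\le16r\Lambda^2\kappa^2\cdot\frac{64R}{\varepsilon}\le\frac{2\cdot10^5\,r^3\Lambda^2\kappa}{\varepsilon^2}=\zeta^2. \tag{10}$$

Put $x=\Phi(v+q)$. By purity, on $F$ we have
$$f'=V(d(v+S))=V(d(v+q))=G(\langle w,x\rangle).$$
If the bits given to L-Isotron had mean $f'$, then (8) would therefore hold, conditionally on $F$, with probability at least $3/4$. Given the original unlabeled example, the actual bit has mean $f$. The two bits can be coupled so that they differ with probability $\mathbb E[\,|f-f'|\mid F]$, which is at most $\zeta$ by (10). All $m$ pairs of bits then agree except with probability $m\zeta\le1/4$. So with probability at least $1/2$, the output $g$ satisfies $\mathbb E[(g(x)-f')^2\mid F]\le\varepsilon/8$. In that case (10) gives
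$$\mathbb E\bigl[(g(x)-f)^2\mid F\bigr]\le\varepsilon/4+2\zeta^2\le\varepsilon/2.$$
Both $F$ and $x$ are determined by the unlabeled example, so (1) yields $\mathbb E[(g(x)-y)^2\mid F]\le\sigma^2+\varepsilon/2$.

Lemma 6 thus applies with $\alpha=\sigma^2+\varepsilon/2$. With probability at least $3/4$, the list has loss at most $\sigma^2+3\varepsilon/4$ on matched examples. By (9), unmatched examples add at most $\varepsilon/4$. The total failure probability is at most $1/2$.

The quantities $m$, $1/\kappa$, $T$, $K$ and $R$ are polynomial in $r,L,1/\varepsilon$ and do not depend on $n$. Under (9), matched examples are obtained by rejection with constant overhead. In any case we stop a run that exceeds its polynomial budget. This gives the stated sample and time bounds.

Finally, suppose that the conditional variance is constant. The algorithm does not use $\sigma$, so we may take $\sigma^2$ to be this constant. Then $\mathbb E(h-y)^2=\mathbb E(h-f)^2+\sigma^2$, which proves the last assertion. □

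## 5. Concluding remarks

For Euclidean targets, a visible common shift is a form of dependence that can be handled in polynomial time without queries. This holds when the offsets come from a small known set. It also holds when they are independent of the shift and of each other, the data are bounded, and the labels follow a monotone Lipschitz function with noise of constant variance. The polynomial in Theorem 10 is large, and we have not tried to reduce it.

Several questions remain open. Can the shift be hidden, so that the learner sees only the points $v+p_j$? Can Boolean labels be learned from independent offsets with no margin, as they can in Theorem 7? Can the noise-free label be predicted when the noise variance varies from bag to bag? Our procedure compares cells by their observed loss, so in that case it guarantees only the first bound of Theorem 10. Finally, is there an efficient on-line algorithm that predicts exact labels for adversarial shifts of a single bag with $\operatorname{poly}(n,r)$ mistakes?
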